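# EXACT FINITE DIMENSIONAL VECTORIZATION OF REGULAR POLYNOMIAL SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn's vectorization turns a nonconvex set optimization problem into a vector problem in a function space. We ask when a finite dimensional space, ordered by a convex cone, is enough. The sets are compact subsets of $\mathbb R^m$ with the natural order cone, given by polynomial inequalities with linearly independent active gradients. Consider any compact family of generic systems of degree at least three whose sets of minimal points are connected. We prove that the l-type less relation has an exact semialgebraic vectorization in finite dimensions on a neighborhood of this family if and only if all weakly minimal points are minimal and satisfy strict complementarity and a second order condition. The existence result extends to the set less relation if the reflected sets satisfy the same assumptions. It also holds for every compact family of full dimensional ellipsoids.

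**Keywords.** Order embedding; Polynomial inequalities; Set optimization; Vectorization.

## 1. Introduction

The purpose of vectorization is to make the theory of vector optimization available for set-valued objectives. Jahn described the set less relation by support functionals for convex sets [1] and by parametric approximation problems for nonconvex sets [2]. Karaman et al. [3] used a Gerstewitz functional. The descriptions in [1, 2] are exact, but they have a continuum of objectives. They are infinite dimensional even for ellipses, because the support functions $(w_1^2+tw_2^2)^{1/2}$, $1\le t\le2$, are linearly independent.

Eichfelder and Gerlach [4] raised the question of where the line lies between set problems that reduce to multiobjective problems and those that do not. They gave reductions for special values such as boxes and balls. Eichfelder and Rocktäschel [5] obtained approximate reductions for convex values. The schemes in [6, 7] approximate solution sets and recover them exactly for special classes. Representations by componentwise orders have recently been studied for posets by Ok [8] and for polyhedral preorders by Karzand [9].

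We allow any convex cone in the image space and require that every comparison of two sets is reproduced. For generic polynomial inequalities with connected sets of minimal points, we characterize when this is possible. The criterion does not involve convexity, and it is close to the regularity behind the sensitivity formulas in [2, Section 4]. The construction is global: one map and one cone serve a compact family of arbitrary size.

The main step perturbs each of infinitely many minimal value functions into one finite dimensional space, keeping both its monotonicity and its ability to separate sets. We use an exponential version of Li's convexification [10] and Glaeser's inequality [11]. The parametrization of minimal points by a simplex is known for strongly convex problems [12].

The converse concerns full neighborhoods in the space of coefficients and maps that are analytic on a dense open set, as all semialgebraic maps are. It does not exclude reductions of special subfamilies.

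Section 2 fixes the setting and contains the algebraic preparations. Section 3 constructs the vectorization. Section 4 proves the converse and the characterization, and ends with examples.

## 2. Preliminaries

Inequalities between vectors are componentwise. We write $\circ$ for the componentwise product, $\mathbf 1:=(1,\dots,1)^T$ and $\Sigma:=\{\xi\in\mathbb R^m_+\mid\mathbf 1^T\xi=1\}$. For a tuple $g$ of functions, $\nabla g$ is the matrix with columns $\nabla g_j$. Adding a scalar function to $g$ means adding it to every component.

**Assumption 2.1.** Let $m\ge2$, $k\ge1$, $d\ge2$ and $C:=\mathbb R^m_+$. Let $\mathscr P$ be the space of $k$-tuples $g$ of real polynomials of degree at most $d$ on $\mathbb R^m$. Denote their homogeneous parts of degree $d$ by $g^\infty$, and set
$$A(g):=\{y\in\mathbb R^m\mid g(y)\le0\}.$$
Let $\mathscr G$ consist of those $g\in\mathscr P$ for which $A(g)\ne\emptyset$, the inequality $g^\infty(y)\le0$ implies $y=0$, and the active gradients are linearly independent at every point of $A(g)$.

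This assumption is in force throughout. The set $\mathscr G$ is open. For $g\in\mathscr G$, the set $A(g)$ is compact, equals the closure of $\{g<0\}$, and depends continuously on $g$ in the Hausdorff metric.

A point $b$ is *dominated* for $g$ if $b\in A(g)+\operatorname{int}C$. Equivalently, $g(y)<0$ for some $y\le b$, so this is an open condition on $(g,b)$. A point $a\in A(g)$ is *weakly minimal* if it is not dominated, and *minimal* if $A(g)\cap(a-C)=\{a\}$. The l-type less relation and its strict version are
$$g\preccurlyeq g'\ :\Longleftrightarrow\ A(g')\subset A(g)+C,\qquad g\prec g'\ :\Longleftrightarrow\ A(g')\subset A(g)+\operatorname{int}C.$$
The relation $\prec$ is open, and $g\prec g+\varepsilon$ for small $\varepsilon>0$.

**Definition 2.1.** An *exact vectorization* of $U\subset\mathscr G$ consists of a map $V:U\to\mathbb R^N$, with $N$ finite, and a convex cone $K\subset\mathbb R^N$ such that
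$$g\preccurlyeq g'\iff V(g')-V(g)\in K\quad\text{for all }g,g'\in U.$$

A *KKT triple* of $g$ is a triple $(a,\xi,\lambda)\in A(g)\times\Sigma\times\mathbb R^k_+$ with $\lambda^Tg(a)=0$ and $\xi+\nabla g(a)\lambda=0$. Let $\mathscr M(g)$ be the set of KKT triples with $a$ weakly minimal. Every weakly minimal point occurs in such a triple. The graph of $\mathscr M$ over a compact subset of $\mathscr G$ is compact.

**Definition 2.2.** A system $g\in\mathscr G$ is *regular* if every $(a,\xi,\lambda)\in\mathscr M(g)$, with active index set $I$, satisfies:

- (R1) $a$ is minimal.
- (R2) $\lambda_j>0$ for all $j\in I$.
- (R3) $v^T\nabla^2(\lambda^Tg)(a)v>0$ for all $v\ne0$ with $\nabla g_I(a)^Tv=0$ and $\xi\circ v=0$.

We also need a condition on complex zeros. For $1\le r<m$, let $\mathscr H_r$ be the affine space of $r$-tuples $h$ of polynomials of degree at most $d$ in which the coefficient of $y_i^d$ in $h_j$ is $\delta_{ij}$ for $i,j\le r$. Consider the following conditions, with complex coefficients and variables.

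- (N1) If $h(y)=0$, then $\nabla h(y)$ has rank $r$.
- (N2) If $h^\infty(y)=0$, $y\ne0$ and $\lambda\ne0$, then $y\circ(\nabla h^\infty(y)\lambda)\ne0$.
- (N3) If $h(y)=h(y')=0$, if $\xi\neq0$ lies in the ranges of $\nabla h(y)$ and $\nabla h(y')$, and if $\xi\circ(y'-y)=0$, then $y=y'$.
- (N4) If $h(y)=0$, $\xi=\nabla h(y)\lambda\ne0$, $\nabla h(y)^Tv=0$, $\xi\circ v=0$, and $\nabla^2(\lambda^Th)(y)v$ lies in the range of $\nabla h(y)$, then $v=0$.

These conditions define a constructible subset of the complexification of $\mathscr H_r$. Its interior $\Omega_r$ is therefore Zariski open. It is invariant under conjugation, so its complement is defined by finitely many real polynomials. Let $\Delta_r$ be the sum of their squares. Then $\{\Delta_r\ne0\}$ is contained in $\Omega_r$ and contains all real points of $\Omega_r$.

**Definition 2.3.** A system $g\in\mathscr G$ is *in general position* if the following holds for the active set $I$ of each minimal point. If $r:=|I|<m$, then an invertible linear recombination of $g_I$ belongs to $\Omega_r$.

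This recombination is unique and depends rationally on $g$.

**Lemma 2.1.** *If $d\ge3$, then all $g\in\mathscr G$ outside a proper algebraic subset of $\mathscr P$ are in general position.*

*Proof.* The conditions are invariant under recombination, so it suffices to verify them for generic $r$-tuples. Bertini's theorem gives (N1). Applied to the restrictions of $h^\infty$ to the coordinate subspaces, it also gives (N2). Now assume (N1) and fix the support of $\xi$, of size $s$.

In a violation of (N3), the data $(y,y',[\xi])$ depend on $m+(m-s)+(s-1)=2m-1$ parameters. They impose conditions of codimension $r+(m-r)$ on the 1-jet of $h$ at each of two points. These jets are independent because $d\ge3$, so the total codimension is $2m$.

In a violation of (N4), the data $(y,[\xi],[v])$ depend on $m+(s-1)+(m-s-1)=2m-2$ parameters. The equations $h(y)=0$ and $\nabla h(y)^Tv=0$ have codimension $2r$. The requirement that $\xi$ lies in the range of $\nabla h(y)$ adds $m-1-r$, and the condition on the Hessian adds $m-r$. The total is $2m-1$.

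In both cases the violating tuples form a constructible set of positive codimension. □

**Lemma 2.2.** *Let $1\le r<m$.*

*(a) There is a map $R(h,\xi,s)$ whose components are real polynomials in $\xi$, $s$, the coefficients of $h$ and $1/\Delta_r(h)$, such that for all real data with $h\in\Omega_r$,*
$$h(y)=0,\quad\xi+\nabla h(y)\lambda=0,\quad\mathbf 1^T\xi=1\quad\Longrightarrow\quad(y,\lambda)=R(h,\xi,\xi\circ y).\tag{2.1}$$

*(b) Let $h\in\Omega_r$ be real. A polynomial of degree at most $d$ that vanishes on a nonempty relatively open part of the real zero set of $h$ is a linear combination of $h_1,\dots,h_r$.*

*Proof.* (a) Let $\Gamma$ be the complex affine variety of all $(h,y,\lambda,\xi)$ with $\Delta_r(h)\neq0$ that satisfy the three equations in (2.1). It is smooth by (N1). Consider
$$\iota:\Gamma\to\{\Delta_r\ne0\}\times\mathbb C^{2m},\qquad\iota(h,y,\lambda,\xi):=(h,\xi,\xi\circ y).$$
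This map is injective by (N1) and (N3). Its differential is injective by (N1) and (N4).

To see that it is proper, take a sequence whose images converge. If $|y|\to\infty$, then (N2) gives $|\xi\circ y|\ge c|\lambda||y|^d$ along a subsequence, with $c>0$. Since $m^{-1/2}\le|\xi|\le c'|\lambda||y|^{d-1}$, the sequence $\xi\circ y$ would be unbounded. Hence $y$ is bounded, and so is $\lambda$ by (N1).

A proper morphism of affine varieties is finite (see [13, Exp. XII] for the comparison of the two notions of properness). A finite injective morphism with injective differential is a closed embedding [14, Thm. 14.9]. Thus $y$ and $\lambda$ are pullbacks of regular functions on the target. Taking real parts of the coefficients gives $R$.

(b) By (N1) and (N2), the homogenizations of the $h_j$ define a smooth projective complete intersection of positive dimension. It is irreducible, and these forms generate its ideal [15, Ex. II.8.4]. An open set of smooth real points is Zariski dense in it. The assertion is the degree $d$ part of this description of the ideal. □

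We finally let $\mathscr H_m$ be the space of maps $h(y)=y-p$ with $p\in\mathbb R^m$. For these maps, (2.1) holds with $R:=(p,-\xi)$.

## 3. Vectorization in Finite Dimensions

**Assumption 3.1.** The set $X\subset\mathscr G$ is compact. Every $g\in X$ is regular and in general position, and its set of minimal points is connected.

For $q>0$, put
$$\theta(t):=\frac{e^{qt}-1}{q},\qquad\psi_{a,\xi}(y):=\sum_{i=1}^m\xi_i\,\theta(y_i-a_i).$$
For $\xi\in C\setminus\{0\}$, let $W(a,\xi)\in\Sigma$ be proportional to $(\xi_ie^{-qa_i})_i$. Then $\psi_{a,\xi}$ is a strictly increasing affine function of $\psi_{0,W(a,\xi)}$.

We call a local minimizer *nondegenerate* if strict complementarity and the second order sufficient condition hold. Suppose that a KKT triple satisfies (R2) and (R3). For all large $q$, the matrix
$$q\operatorname{diag}\xi+\nabla^2(\lambda^Tg)(a)\tag{3.1}$$
is positive definite on $\ker\nabla g_I(a)^T$, since otherwise a limit of unit vectors would violate (R3). Then $a$ is a nondegenerate local minimizer of $\psi_{a,\xi}$ on $A(g)$.

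**Lemma 3.1.** *Under Assumption 3.1, there are $q>0$ and a finite union $U_1\subset\mathscr G$ of open balls covering $X$ such that the following holds for all $g\in U_1$.*

*(a) The minimal points form a connected set and have a common active set $I(g)$, which is locally constant in $g$. The system $g$ is regular and in general position, and $\mathscr M(g)$ is open in the set of its KKT triples.*

*(b) For all $a\in\mathbb R^m$ and $\xi\in C\setminus\{0\}$, the function $\psi_{a,\xi}$ has exactly one minimizer on $A(g)$. It is nondegenerate, and it equals $a$ if $(a,\xi,\lambda)\in\mathscr M(g)$.*

*(c) $A(g)+C=\{b\mid\psi_{0,w}(b)\ge\min_{A(g)}\psi_{0,w}\text{ for all }w\in\Sigma\}$.*

*Proof.* Condition (R2), the active set and the definiteness of (3.1) persist at nearby KKT triples of nearby systems. By compactness, one $q$ serves all $g\in X$ and all triples in $\mathscr M(g)$.

Fix such a triple and put $w:=W(a,\xi)$. By the sensitivity theorem [16, Thm. 3.2.2], for $(g',w')$ near $(g,w)$ the problem $\min_{A(g')}\psi_{0,w'}$ has a locally unique KKT point $a'$, which is nondegenerate and smooth in $(g',w')$. It is the only minimizer in a fixed small ball around $a$, because such minimizers converge to $a$ and satisfy the KKT conditions. By (R1) and compactness, $A(g')\cap(a'-C)$ lies in this ball. Hence $a'$ is minimal if $w'\in\Sigma$.

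KKT points of $\psi_{0,w'}$ correspond bijectively to KKT triples with $W=w'$. Consequently, over a neighborhood of $X$, all systems are regular, the graph of $\mathscr M$ is open among the KKT triples, and
$$(g,a,\xi,\lambda)\mapsto(g,W(a,\xi))$$
is a proper local homeomorphism from this graph to the product of the neighborhood with $\Sigma$. It is therefore a covering.

For $g\in X$, the compact set $\mathscr M(g)$ projects onto the connected set of minimal points with convex fibers, so it is connected. Since $\Sigma$ is simply connected, the covering has one sheet over every small ball centered in $X$. This gives (a), as general position persists when $I(g)$ is fixed. It also gives (b), because every global minimizer of $\psi_{0,w}$ is weakly minimal and defines a triple over $w$.

In (c), the inclusion "$\subset$" is clear. For $b\notin A(g)+C$, let $(a,t)$ solve
$$\min\{t\mid y\in A(g),\ y\le b+t\mathbf 1\}.$$
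Then $t>0$, and the multiplier rule gives $(a,\xi,\lambda)\in\mathscr M(g)$ with $\xi\circ(b+t\mathbf 1-a)=0$. Thus $\psi_{a,\xi}(b)<0=\min_{A(g)}\psi_{a,\xi}$. □

Different systems can have the same minimal points, and we now remove this redundancy. For $g\in U_1$, let $r:=|I(g)|$ and let $p$ be the minimizer of $y_1$ on $A(g)$. If $r<m$, let $h\in\Omega_r$ be the recombination of $g_{I(g)}$. If $r=m$, then $p$ is the only minimal point, and we put $h(y):=y-p$. Define
$$\pi(g):=(r,h,p),\qquad Q:=\pi(U_1).$$
Padding tuples with zeros, we regard $Q$ as a subset of one Euclidean space. Both $\pi$ and $Q$ are semialgebraic.

For $z=(a,\omega)$ with $a\in\mathbb R^m$ and $\omega\in\mathbb R^m\setminus\{0\}$, we write $\xi:=\omega\circ\omega$ and $\psi_z:=\psi_{a,\xi}$.

**Lemma 3.2.** *The set $Q$ is a disjoint union of smooth submanifolds, each locally a graph over some $\mathscr H_r$. The minimizer $y$ and the minimal value $\varphi$ of $\psi_z$ on $A(g)$ are smooth functions of $u:=\pi(g)$ and $z$. So is the multiplier $\mu$ in*
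$$\nabla\psi_z(y)+\nabla h(y)\mu=0,\qquad h(y)=0.\tag{3.2}$$
*The Jacobian of (3.2) with respect to $(y,\mu)$ is invertible at this solution.*

*Proof.* Invertibility follows from Lemma 3.1(b). For fixed $r$, consider all pairs $(h,p)$ such that $p$ is a regular point of $\{h=0\}$ and a nondegenerate critical point of $y_1$ on this set. By the implicit function theorem, they form a manifold that is locally a graph over $\mathscr H_r$. The map $\pi$ is a submersion into it, as one sees by varying $g_{I(g)}$. Hence its image is open in this manifold.

Let $\pi(g)=\pi(g')$. The set of $z$ for which the two minimizers agree is closed and contains the points with $\omega=(1,0,\dots,0)$. It is open by local uniqueness for (3.2). Since $m\ge2$, the parameter space is connected, so the minimizers always agree. Smoothness descends through the submersion. □

By Lemma 3.1(c), the relation $\preccurlyeq$ descends to $Q$, and
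$$u\preccurlyeq u'\iff\varphi(u,z)\le\varphi(u',z)\text{ for all }z.$$
Choose a finite union $U$ of open balls with $X\subset U$ and $\overline U\subset U_1$. Put $D:=\pi(\overline U)$. Let $Z$ be the product of a closed ball containing all $A(g)$, $g\in\overline U$, with the unit sphere. Define
$$\sigma_i(u,z):=\omega_i\,\theta\big(y_i(u,z)-a_i\big).$$
Differentiating the minimal value gives
$$\nabla_\omega\varphi=2\sigma,\qquad\partial_h\varphi[\dot h]=\mu^T\dot h(y).\tag{3.3}$$

If $u\not\preccurlyeq u'$ in $D$, some $\psi_{0,w}$ has a larger minimal value for $u$ than for $u'$. Let $a$ be its minimizer for $u'$, and choose a unit vector $\omega$ with $W(a,\omega\circ\omega)=w$. This yields $z\in Z$ with
$$\varphi(u,z)>0,\qquad\varphi(u',z)=0,\qquad\sigma(u',z)=0.\tag{3.4}$$

For a pair $u\preccurlyeq u'$ and fixed $z$, we abbreviate $\delta f:=f(u',z)-f(u,z)$.

**Lemma 3.3.** *There are a smooth function $\tau$ on $Q$, with $\tau\ge1$ on $D$, and a constant $c$ such that for all $u\preccurlyeq u'$ in $D$ and all $z\in Z$,*
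$$|u'-u|\le\delta\tau,\qquad|\delta\sigma|^2\le c\,\delta\varphi\,\delta\tau.\tag{3.5}$$

*Proof.* Put $\tau_0(u):=\int_{|\omega|=1}\varphi(u,0,\omega)\,d\omega$. We claim that $\delta\tau_0/|u'-u|$ has a positive lower bound on distinct ordered pairs. A suitable affine function of $\tau_0$ then satisfies the first inequality.

Suppose that the quotient tends to zero along pairs $(u_n,u_n')\to(u,u')$. After passing to a subsequence, the nonnegative functions
$$\frac{\varphi(u_n',0,\cdot)-\varphi(u_n,0,\cdot)}{|u_n'-u_n|}$$
converge uniformly on the sphere. The limit has integral zero, so it vanishes.

Write $u=\pi(g)=(r,h,p)$ and take a triple in $\mathscr M(g)$ with $\xi>0$. By Lemma 3.1(a), all nearby points of $\{h=0\}$, combined with all nearby multipliers of the active constraints, give triples in $\mathscr M(g)$ after scaling. In particular, the minimal points contain a relatively open set $O\ne\emptyset$ of $\{h=0\}$.

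If $u\ne u'$, then $u$ and $u'$ have the same minimal points by Lemma 3.1(c). Hence $p=p'$ and, by dimension, $r=r'$. So $\dot h:=h'-h$ is nonzero and vanishes on $O$.

If $u=u'$, the normalized differences converge to a tangent vector of $Q$ with component $\dot h\ne0$. By (3.3), $\mu^T\dot h(y)=0$ for $y\in O$ and an open set of multipliers $\mu$. Again $\dot h$ vanishes on $O$.

For $r=m$ this is impossible, because $\dot h$ is constant. For $r<m$, Lemma 2.2(b) shows that the components of $\dot h$ are combinations of the $h_j$. Their coefficients of $y_1^d,\dots,y_r^d$ vanish, so $\dot h=0$. This contradiction proves the claim.

The second inequality is Glaeser's estimate. As a function of $\omega$, the difference $\delta\varphi$ is nonnegative on $\frac12\le|\omega|\le\frac32$. Its gradient and Hessian are bounded there by $L:=c'|u'-u|$, with $c'$ uniform. For $u\neq u'$, Taylor's formula at the point $\omega-\nabla_\omega\delta\varphi/(2L)$ gives
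$$0\le\delta\varphi-\frac{3}{8L}|\nabla_\omega\delta\varphi|^2.$$
Now use (3.3) and the first inequality. □

Fix an integer $\nu\ge1$. Let $\mathscr A$ be the algebra of functions on $D\times Z$ that have a $C^\nu$ extension to a neighborhood. Its elements are Lipschitz. Let $\mathscr A_0$ be the subalgebra of finite sums
$$\sum_l\alpha_l(z)V_l(u),$$
where all factors are $C^\nu$ and each $V_l$ is semialgebraic on $Q$. Let $\mathscr I\subset\mathscr A$ be the ideal generated by $\sigma_1,\dots,\sigma_m$.

The next lemma says that $\varphi$ agrees with such a finite sum up to terms quadratic in $\sigma$.

**Lemma 3.4.** *There is $G\in\mathscr A_0$ with $\varphi-G\in\mathscr I^2$. Moreover, $\mathscr I$ is generated by finitely many elements of $\mathscr A_0$.*

*Proof.* The parts of $D$ with different $r$ are open and closed, so we treat them separately. We write $\equiv$ for congruence modulo $\mathscr I$. Since $\theta(t)/t$ is smooth and positive, $\mathscr I$ is also generated by the components of $\omega\circ(y-a)$.

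We have $\nabla\psi_z(y)=\xi+q\,\omega\circ\sigma\equiv\xi$. The positive function $\kappa:=\mathbf 1^T\nabla\psi_z(y)$ therefore satisfies $\kappa\equiv1$. For $\eta:=\nabla\psi_z(y)/\kappa$, we obtain $\eta\equiv\xi$ and $\eta\circ y\equiv\xi\circ a$. By (2.1) and (3.2),
$$(\tilde y,\tilde\mu):=R(h,\xi,\xi\circ a)\equiv R(h,\eta,\eta\circ y)=(y,\mu/\kappa)\equiv(y,\mu).$$
The components of $(\tilde y,\tilde\mu)$ belong to $\mathscr A_0$. Put
$$G:=\xi^T(\tilde y-a)+\tilde\mu^Th(\tilde y)\in\mathscr A_0.$$
By Taylor's formula, $\varphi-\xi^T(y-a)$ and the components of $h(\tilde y)-\nabla h(y)^T(\tilde y-y)$ lie in $\mathscr I^2$. Thus, modulo $\mathscr I^2$, the difference $G-\varphi$ equals $(\xi+\nabla h(y)\tilde\mu)^T(\tilde y-y)$. Both factors have components in $\mathscr I$, which proves the first assertion.

Let $\mathscr J$ be the ideal generated by the components of
$$h(\tilde y),\qquad\xi+\nabla h(\tilde y)\tilde\mu,\qquad\omega\circ(\tilde y-a).$$
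These lie in $\mathscr A_0\cap\mathscr I$. The left sides of (3.2), evaluated at $(\tilde y,\tilde\mu)$, have components in $\mathscr J$. They equal $M(\tilde y-y,\tilde\mu-\mu)$, where $M$ is the Jacobian averaged over the connecting segment. By Cramer's rule, $(\det M)(\tilde y-y)$ has components in $\mathscr J$. Hence $(\det M)\mathscr I\subset\mathscr J$.

By Lemma 3.2, the compact sets $\{\det M=0\}$ and $\{\sigma=0\}$ are disjoint. Choose $\chi\ge0$ positive on the first and zero near the second. We can take a finite sum of functions
$$(\varepsilon^2-|u-u_0|^2)_+^{\nu+1}\,(\varepsilon^2-|z-z_0|^2)_+^{\nu+1},$$
so that $\chi\in\mathscr A_0$. Also $\chi=|\sigma|^2(\chi/|\sigma|^2)\in\mathscr I$. The function $(\det M)^2+\chi$ is invertible in $\mathscr A$ and multiplies $\mathscr I$ into $\mathscr J+\chi\mathscr A$. Therefore $\mathscr I=\mathscr J+\chi\mathscr A$. □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and let $\nu\in\mathbb N$. Then an open neighborhood of $X$ has an exact vectorization $(V,K)$ in which $V$ is semialgebraic and of class $C^\nu$, and $K$ is closed, pointed and semialgebraic.*

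*Proof.* Let $\rho$ be the vector of generators from Lemma 3.4. There are matrices $M_0,M_1,M_2$ over $\mathscr A$, with $M_0$ symmetric, such that
$$\varphi=G+\rho^TM_0\rho,\qquad\rho=M_1\sigma,\qquad\sigma=M_2\rho.$$
Let $\beta>0$. Extend $M_0+\beta\tau M_2^TM_2$ to the ambient Euclidean space, and approximate it in the $C^1$ norm, on a ball containing $D\times Z$, by a symmetric polynomial matrix $\tilde M(u,z)$. Define
$$f:=G+\rho^T\tilde M\rho\in\mathscr A_0.$$
Then
$$f=\varphi+\sigma^TP\sigma,\qquad P=\beta\tau\,\mathrm{Id}+E,\qquad E:=M_1^T(\tilde M-M_0-\beta\tau M_2^TM_2)M_1.$$
We take the approximation so close that the norm and the Lipschitz constant of $E$ are at most $\beta/2$. In particular, $P$ is positive definite, so $f\ge\varphi$.

We claim that for small $\beta$ and all $u,u'\in D$,
$$u\preccurlyeq u'\iff f(u,z)\le f(u',z)\text{ for all }z\in Z.\tag{3.6}$$

Let $u\preccurlyeq u'$, and mark values at $u'$ by primes. We have the identity
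$$\delta(\sigma^TP\sigma)=\tfrac12\big(\sigma^T\delta P\,\sigma+\sigma'^T\delta P\,\sigma'\big)+\tfrac12(\sigma+\sigma')^T(P+P')\,\delta\sigma.$$
By (3.5), all eigenvalues of $\delta P$ are at least $\beta\,\delta\tau/2$. With $s:=(|\sigma|^2+|\sigma'|^2)^{1/2}$, the second inequality in (3.5) gives
$$\delta f\ \ge\ \delta\varphi+\frac\beta4s^2\delta\tau-c_1\beta s\sqrt{\delta\varphi\,\delta\tau}\ \ge\ \big(\sqrt\beta-c_1\beta\big)s\sqrt{\delta\varphi\,\delta\tau}.$$
Here $c_1>0$ depends only on $c$ and $\max_D\tau$. Choosing $\beta\le c_1^{-2}$ gives $\delta f\ge0$.

If $u\not\preccurlyeq u'$, take $z$ as in (3.4). Then $f(u,z)\ge\varphi(u,z)>0=f(u',z)$. This proves (3.6).

Write $f=\sum_{l=2}^N\alpha_l(z)V_l(u)$. Let $V_1$ be a polynomial so close to $\tau$ in $C^1$ that $\delta V_1\ge|u'-u|/2$ on ordered pairs. Put $V:=(V_1,\dots,V_N)\circ\pi$. Let $K$ be the closed convex cone generated by all $V(g')-V(g)$ with $g\preccurlyeq g'$ in $U$.

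By (3.6), each functional $v\mapsto\sum_{l\ge2}\alpha_l(z)v_l$ is nonnegative on $K$. Again by (3.6), $V(g')-V(g)\in K$ therefore implies $g\preccurlyeq g'$. The cone is pointed, because an inequality $|v|\le c_2v_1$ holds on its generators and hence on $K$. It is semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg [17]. □

We now turn to the set less relation. By definition, $A\preccurlyeq_sB$ means $B\subset A+C$ and $A\subset B-C$. Write $g^-(y):=g(-y)$.

**Corollary 3.1.** *Suppose that $X$ and $\{g^-\mid g\in X\}$ satisfy Assumption 3.1. Let $S$ be any set, and let $F(x)=A(g_x)$ with $g_x\in X$ for $x\in S$. Then there are a finite $N$, a map $v:S\to\mathbb R^N$ and a closed pointed convex cone $K\subset\mathbb R^N$ with*
$$F(x)\preccurlyeq_sF(x')\iff v(x')-v(x)\in K.$$
*The value $v(x)$ is a semialgebraic $C^\nu$ function of the coefficients of $g_x$. On every subset of $S$, the problems $\min F(x)$ and $\min v(x)$ have the same minimal solutions.*

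*Proof.* The inclusion $A(g)\subset A(g')-C$ is equivalent to $g'^-\preccurlyeq g^-$. Take vectorizations $(V^+,K^+)$ and $(V^-,K^-)$ of the two families. Put $v(x):=(V^+(g_x),-V^-(g_x^-))$ and $K:=K^+\times K^-$. □

## 4. Necessary Conditions for Exact Vectorization

The converse needs neither general position nor connectedness.

**Theorem 4.1.** *Let an open ball $B\subset\mathscr G$ have an exact vectorization $(V,K)$ with $V$ real analytic. Then every $g\in B$ is regular.*

*Proof.* A *chain* is an analytic curve $s\mapsto g^s\in B$, defined on an interval, with $g^s\preccurlyeq g^t$ for $s\le t$. Put $n_a(y):=|y-a|^2$.

(a) *If $g^s\not\prec g^t$ for one pair $s<t$ of a chain, then no pair of the chain is strictly ordered.*

Let $Y$ be the span of $V(B)-V(B)$. For small $\varepsilon>0$, we have $g^s+\varepsilon\not\preccurlyeq g^t$. Hence $V(g^t)-V(g^s)$ is a boundary point of $K\cap Y$ in $Y$. There is a linear functional $\ell$, nonzero on $Y$ and nonnegative on $K\cap Y$, that vanishes at this point.

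The function $f:=\ell\circ V$ is analytic, monotone and nonconstant on $B$. It is constant along the chain between $s$ and $t$, and thus along the whole chain. If $g^{s'}\prec g^{t'}$, it would be constant on the nonempty open set $\{g\in B\mid g^{s'}\prec g\prec g^{t'}\}$. This is impossible.

In the remaining steps, let $g\in B$ and $(a,\xi,\lambda)\in\mathscr M(g)$, with active set $I$.

(b) *Condition (R1) holds.*

Consider the chain $g^s:=g+sn_a$. For $s>0$ we have $a\in A(g^s)$, so $g^0\not\prec g^s$. For $s<0$ we have $g^s<0$ on $A(g)\setminus\{a\}$. If this set contained a point $b\le a$, then $g^s\prec g^0$, contrary to (a).

(c) *The point $a$ is minimal for all $g'$ near $g$ that satisfy*
$$g'(a)\le0,\qquad\lambda^Tg'(a)=0,\qquad\nabla g'(a)\lambda\le0.$$

By (b), it suffices to prove weak minimality. First let $\xi>0$. By minimality and compactness, any $y\le a$ with $g'(y)<0$ is close to $a$. Near $a$, the function $\lambda^Tg'$ decreases in every variable. Thus $\lambda^Tg'(y)\ge0$, a contradiction.

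In general, put $g'[t]:=g'-t\mathbf 1^T(\cdot-a)$, and fix a small $t_0>0$. Since $g[t_0]\ge g$ on $a-C$, the point $a$ is minimal for $g[t_0]$. By the first case, it is weakly minimal for $g'[t_0]$ when $g'$ is near $g$. The set of $t\in(0,t_0]$ for which $a$ is weakly minimal for $g'[t]$ is closed. It is open by (b) and the first case. It is therefore the whole interval, and we let $t\to0$.

(d) *Condition (R2) holds.*

Suppose that $j\in I$ and $\lambda_j=0$. Obtain a chain $g^s$ from $g+sn_a$ by adding the constant $s$ to the $j$-th component. For $s>0$, we have $a\notin A(g^s)$, so $g<0$ on $A(g^s)$ and $g^0\prec g^s$. For small $s<0$, step (c) gives $g^s\not\prec g^0$. This contradicts (a).

(e) *Condition (R3) holds.*

Put $H:=\nabla^2(\lambda^Tg)(a)$ and $J:=\{i\mid\xi_i=0\}$. For $T\subset J$, let $E_T$ consist of the vectors in $\ker\nabla g_I(a)^T$ supported in $T$. Suppose that $H$ is not positive definite on $E_J$.

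Choose $T\subset J$ maximal such that $H$ is positive definite on $E_T$, and take $j\in J\setminus T$. There is $v\in E_{T\cup\{j\}}$ with $v_j=-1$ and $v^THv\le0$. By (c), we may subtract a small positive multiple of $n_a$ from $g$. We can thus assume $v^THv<0$, while $H$ stays positive definite on $E_T$.

Let $e_T$ be the indicator vector of $T$. Fix $s_1>0$ such that, for all $\tilde g$ near $g$, the chain
$$g^s(y):=(\tilde g+sn_a)(y-se_T),\qquad|s|\le s_1,$$
lies in $B$. For small $\varepsilon>0$, the point $b:=a+\varepsilon v$ satisfies $b\le a+s_1e_T$ and
$$\gamma:=\frac{\lambda^Tg(b)}{\sum_l\lambda_l}<0.$$
Put $\kappa_l:=(g_l(b)-\gamma)/\varepsilon$ for $l\in I$, and $\kappa_l:=0$ otherwise. Then $\kappa=O(\varepsilon)$ and $\lambda^T\kappa=0$. With $t>0$ sufficiently small, define
$$\tilde g_l(y):=g_l(y)+\kappa_l(y_j-a_j)-t\sum_{i\notin T}(y_i-a_i).$$
We have $\tilde g(b)<0$, so $a+s_1e_T$ is dominated for $\tilde g$. Every other point of $A(g^{s_1})$ has the form $y+s_1e_T$ with $\tilde g(y)<0$. Hence $g^0\prec g^{s_1}$.

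On the other hand, $a$ is minimal for $\tilde g$ by (c). The vector $\tilde\xi:=-\nabla\tilde g(a)\lambda\ge0$ vanishes exactly on $T$, and $H$ and $E_T$ are unchanged. By (d) and (3.1), $a$ is a local minimizer of $\psi_{a,\tilde\xi}$ on $A(\tilde g)$ for large $q$.

For small $s>0$, a point $y\in A(\tilde g)$ with $y<a+se_T$ would be close to $a$ and satisfy $\psi_{a,\tilde\xi}(y)<0$. So no such point exists. Since $a+se_T\in A(g^s)$, we obtain $g^0\not\prec g^s$. This contradicts (a). □

Together, the two theorems give the characterization.

**Theorem 4.2.** *Let $d\ge3$. There is a nonzero polynomial $\Delta$ on $\mathscr P$, depending only on $m$, $k$ and $d$, with the following property. Let $X\subset\mathscr G\cap\{\Delta\ne0\}$ be compact, and let each $g\in X$ have a connected set of minimal points. Then the following statements are equivalent.*

*(a) Every $g\in X$ is regular.*

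*(b) For every $\nu\in\mathbb N$, an open neighborhood of $X$ has an exact vectorization with a semialgebraic $C^\nu$ map and a closed, pointed, semialgebraic cone.*

*(c) An open neighborhood of $X$ has an exact vectorization whose map is real analytic on a dense open subset.*

*Proof.* The set $\mathscr R$ of regular systems is semialgebraic. Hence $\overline{\mathscr R}\setminus\mathscr R$ lies in a proper algebraic subset [17]. Let $\Delta\neq0$ vanish on this subset and on the exceptional set of Lemma 2.1.

Theorem 3.1 shows that (a) implies (b). Semialgebraic maps are analytic on a dense open set, so (b) implies (c). Under (c), Theorem 4.1 gives $X\subset\overline{\mathscr R}$. Since $\Delta$ has no zero on $X$, statement (a) follows. □

**Remark 4.1.** Nonpolyhedral cones are essential. In Theorem 4.1, suppose that all systems in $B$ have infinitely many minimal points and that $K$ is polyhedral. The inequalities defining $K\cap Y$ give finitely many nonconstant monotone analytic functions $f_i$. As in step (a), each $f_i(g+s)$ is strictly increasing in $s$. So there is $g\in B$ at which all derivatives $f_i'(g)[1]$ are positive. For each minimal point $a$, some $f_i$ is constant along $g+sn_a$. One index $i$ serves two points $a\ne b$, which gives $f_i'(g)[n_a+n_b]=0$. This contradicts monotonicity, because $n_a+n_b$ is bounded below by a positive constant.

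**Example 4.1.** (a) Let $k=1$, $d=2$, and let $A(g)$ be a full dimensional ellipsoid. The system is regular, and its minimal points are a continuous image of $\Sigma$. Condition (N1) holds because $g$ is negative at the center. The Hessian $H$ has nonzero principal minors, so $v\circ Hv=0$ implies $v=0$, also over $\mathbb C$. This gives (N2), (N4) and, with $v=y'-y$, (N3). These arguments persist under small complex perturbations. Corollary 3.1 therefore applies to every problem with a continuous map $F$ on a compact set $S$ whose values are full dimensional ellipsoids.

(b) Let $m=2$, $k=1$, $d=4$ and
$$g(y)=y_1^4+y_2^4+4y_1y_2-c,\qquad0<c<\tfrac{14}9.$$
The equations $g=\partial_1g=0$ are equivalent to $y_2=-y_1^3$ and $t^3-3t=c$ with $t=y_1^4$. They have twelve simple complex solutions with distinct second coordinates, and $\partial_2g$ and $\partial_1^2g$ are nonzero at each. Twelve is the Bézout number, so this persists under perturbation. The same holds with the variables exchanged, and (N2) is immediate. Thus $g$ is in general position.

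Exactly two of these solutions are real. Hence the boundary of $A(g)$ is one oval consisting of four strictly monotone arcs. The lower left arc is the set of weakly minimal points. All of them are minimal, and (R3) holds at its ends.

The set $A(g)+C$ is not convex. Indeed, at the minimal point $(-s,-s)$ we have $s^2<\frac13$, and the second derivative of $g$ along $(1,-1)$ is $24s^2-8<0$. Since $g^-=g$, Corollary 3.1 applies to every compact family obtained by varying $c$, translating, and scaling the axes by positive factors.

(c) Let $m=k=d=2$ and $g=(|y|^2-1,\,-y_1-\frac12)$, which describes a truncated disk. The corner $(-\frac12,-\frac{\sqrt3}2)$ is minimal and has a KKT triple with $\lambda_2=0$. The same holds at the corresponding corner of every nearby system. By Theorem 4.1, no neighborhood of $g$ has a semialgebraic exact vectorization, whatever the dimension and the convex cone.

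## Conclusion

For compact families of generic polynomial systems of degree at least three with connected sets of minimal points, regularity decides whether the function space of [2] can be replaced, semialgebraically and on a neighborhood of the family, by a finite dimensional ordered space for the l-type less relation. Where the construction applies, the vector problem reproduces every comparison, and the same map and cone serve every constraint set. The proof gives no bound on the dimension $N$. Existence for disconnected sets of minimal points, and necessity for maps that are not analytic on a dense open set, are not settled here.

## References

[1] J. Jahn, Vectorization in set optimization, J. Optim. Theory Appl. 167 (2015), 783-795.

[2] J. Jahn, Vectorization in nonconvex set optimization, J. Appl. Numer. Optim. 4 (2022), 19-36.

[3] E. Karaman, İ. Atasever Güvenç, M. Soyertem, D. Tozkan, M. Küçük, Y. Küçük, A vectorization for nonconvex set-valued optimization, Turkish J. Math. 42 (2018), 1815-1832.

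[4] G. Eichfelder, T. Gerlach, On classes of set optimization problems which are reducible to vector optimization problems and its impact on numerical test instances, Preprint M 18/01, TU Ilmenau, 2018.

[5] G. Eichfelder, S. Rocktäschel, Solving set-valued optimization problems using a multiobjective approach, Optimization 72 (2023), 789-820.

[6] G. Eichfelder, E. Quintana, S. Rocktäschel, A vectorization scheme for nonconvex set optimization problems, SIAM J. Optim. 32 (2022), 1184-1209.

[7] G. Eichfelder, T. Gerlach, E. Quintana, S. Rocktäschel, On two vectorization schemes for set-valued optimization, Optimization Online, 2025.

[8] E.A. Ok, Finite-dimensional posets, arXiv:2612.07407.

[9] M. Karzand, Dimension reduction for comparison and optimization, arXiv:2612.42036.

[10] D. Li, Convexification of a noninferior frontier, J. Optim. Theory Appl. 88 (1996), 177-196.

[11] G. Glaeser, Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963), 203-210.

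[12] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, SIAM J. Optim. 30 (2020), 2659-2686.

[13] A. Grothendieck, M. Raynaud, Revêtements étales et groupe fondamental (SGA 1), Springer, Berlin, 1971.

[14] J. Harris, Algebraic Geometry: A First Course, Springer, New York, 1992.

[15] R. Hartshorne, Algebraic Geometry, Springer, New York, 1977.

[16] A.V. Fiacco, Introduction to Sensitivity and Stability Analysis in Nonlinear Programming, Academic Press, New York, 1983.

[17] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.
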